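\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{Sharp Bounds on the Support Changes of Proximal Iterative Hard
Thresholding for Sparse Group $\ell_0$-Regularized Optimization with Box
Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies proximal iterative hard thresholding for a smooth convex
loss with $\ell_0$ and $\ell_{2,0}$ penalties on a box. Ye and Li, extending
a theorem of Lu, showed that the method converges to a local minimizer after
finitely many changes of support. Their estimate for the number of changes
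grows like $(D/\delta)^2$, where $D$ is the diameter of the box and $\delta$
is the lower bound on the nonzero entries of the iterates. Under the same
assumptions, we prove that in every fixed dimension the number of changes is
$O((D/\delta)^{2/3})$, uniformly over the loss, the penalties and the initial
point. It is also at most the square root of their estimate, up to a
polylogarithmic factor. Both exponents are optimal, already in the plane.
High dimensions behave differently: on a cube of side $R\delta$ and dimension
$n\ge C\log^2R$, the worst case has order exactly $nR$. Neither strong
convexity nor nondegeneracy is assumed.
\end{abstract}

\section{Introduction}

A sparse optimization method has two tasks: it selects a set of variables,
and it fits their values. For a convex loss the second task is a convex
problem. The combinatorial work of the method is therefore measured by how
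often it revises the selected set.

We study this quantity for the problem
\begin{equation}\label{P}
\min\ f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0}\quad\text{s.t.}\quad
x\in\Omega:=\{x\in\R^n\mid -l\le x\le u\}.
\end{equation}
Here $l,u\in\R^n_+$, $\Omega\ne\{0\}$, $\lambda>0$ and $\mu\ge0$. The indices
are partitioned into groups $G_1,\dots,G_q$, and $\|x\|_{2,0}$ counts the
groups on which $x$ is nonzero. Throughout, $f:\R^n\to\R$ is convex,
differentiable and strongly smooth with constant $L>0$, that is,
\begin{equation}\label{smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2
\qquad(x,y\in\R^n).
\end{equation}
The method is the proximal gradient iteration with a step $0<\tau<1/L$.

\subsection{Convex sparsity penalties}

Replacing the two counting terms by norms gives the sparse group Lasso
\cite{SFHT}. For convex penalties, the proximal gradient map is nonexpansive
and its step lengths never increase. For separable convex penalties, Nutini,
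Schmidt and Hare \cite{NSH} bounded the time needed to find the final
sparsity pattern, assuming strong convexity and nondegeneracy. Such arguments
do not carry over to \eqref{P}, whose proximal map is discontinuous.

\subsection{Sparse group $\ell_0$ penalties}

Blumensath and Davies \cite{BD} proved convergence of hard thresholding for
least squares. Lu \cite{Lu} treated \eqref{P} with $\mu=0$, and accelerated
variants were given in \cite{ZZ,WB}. Beck and Hallak \cite{BH} studied
proximal maps of group sparsity terms. Other approaches to cardinality
penalties include difference-of-convex algorithms \cite{LBT} and, recently,
a proximal ADMM \cite{BTW}.

The closest work is that of Ye and Li \cite{YL}, who extended Lu's analysis
to \eqref{P} and named the method PIHT-SGB. Their convergence result
\cite[Theorems 3.1 and 3.2]{YL} states that the iterates tend to a local
minimizer $x^*$, that their supports settle, and that the number of support
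changes is at most
\begin{equation}\label{B}
B:=\frac{2(\phi(x^0)-\phi(x^*))}{\delta^2(1/\tau-L)}.
\end{equation}
Here $\phi$ is the objective of \eqref{P}, and $\delta$ is the minimum of
$\sqrt{2\lambda\tau}$ and the positive entries of $l$ and $u$. The proof, due
to Lu for $\mu=0$, charges a fixed decrease of $\phi$ to each change. We know
of no better estimate in the literature under these assumptions, even for
$\mu=0$.

Let $D:=\|l+u\|$ be the diameter of $\Omega$. Already for
$f(x)=\frac L2\|x-u\|^2$ and $x^0=0$ on a large cube $[0,u]$, the number $B$
has order $(D/\delta)^2$. On a fixed box it is unbounded as $f$ varies. How
many support changes can actually occur?

We give three results, with $\tau L\in(0,1)$ regarded as fixed. First, in
each dimension the number of changes is $O((D/\delta)^{2/3})$, and it is at
most $1+\sqrt B$ times a polylogarithmic factor in $D/\delta$
(Theorem~\ref{main}). The main tool is an inequality between two iterates
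with the same support, which replaces the lost monotonicity of the step
lengths. Second, we give a bound that is linear in $D$ and polynomial in $n$
(Theorem~\ref{poly}). Third, we construct instances that attain these orders
(Theorems~\ref{low1} and~\ref{low2}). For $\Omega=[0,R\delta]^n$ with large
$R$ and $0\le\mu\le\lambda$, the comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Dimension & Order of \eqref{B} for the quadratic above & True worst case\\
\midrule
fixed $n\ge2$ & $R^2$ & $\Theta(R^{2/3})$\\
$n\ge C\log^2R$ & $nR^2$ & $\Theta(nR)$\\
\bottomrule
\end{tabular}
\end{center}

Section~2 describes the proximal operator and the method. Section~3 proves
the upper bounds, Section~4 constructs the worst-case instances, and
Section~5 concludes.

\medskip\noindent
Notations. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the
projection onto a closed convex set $C$. For an index set $S$, put
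$\Omega_S:=\{x\in\Omega\mid\supp(x)\subseteq S\}$, and let $x_S$ be $x$ with
its entries outside $S$ set to zero. Intervals of iteration indices consist
of integers, and $|I|$ is the cardinality of $I$. Finally,
$\sigma:=1-\tau L\in(0,1)$. Note that $D\ge\delta$.

\section{Proximal Operator and Solution Method}

This section fixes the iteration and records the known facts that we use.

\subsection{Proximal operator}

Let $p(x):=\lambda\|x\|_0+\mu\|x\|_{2,0}$ on $\Omega$ and $p:=+\infty$
elsewhere, so that $\phi=f+p$. Let ${\rm Prox}_{\tau p}(s)$ be the set of
minimizers of $\frac12\|\cdot-s\|^2+\tau p$. Put
\[
\Gamma_i(s):=s_i^2-\bigl(s_i-\Pi_\Omega(s)_i\bigr)^2-2\tau\lambda .
\]
For an index $i$ in a group $G$, define
\begin{equation}\label{H}
\mathbf H(s)_i:=
\begin{cases}
\Pi_\Omega(s)_i,&\text{if }\Gamma_i(s)>0\text{ and }
\sum_{j\in G}\max\{\Gamma_j(s),0\}>2\tau\mu,\\
0,&\text{otherwise.}
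\end{cases}
\end{equation}
The next statement is an elementary computation of the kind found in
\cite{Lu,BH,YL}.

\begin{proposition}\label{prox}
For every $s$ we have $\mathbf H(s)\in{\rm Prox}_{\tau p}(s)$, and each
nonzero entry of $\mathbf H(s)$ has modulus at least $\delta$.
\end{proposition}

\begin{proof}
If $y\in\Omega$ has support $S$, then
\[
\|y-s\|^2+2\tau p(y)\ge\|s\|^2-\sum_{i\in S}\Gamma_i(s)
+2\tau\mu\,|\{j\mid G_j\cap S\ne\emptyset\}|,
\]
with equality when $y_i=\Pi_\Omega(s)_i$ on $S$. The set selected in
\eqref{H} minimizes the right side group by group. On this set,
$\Gamma_i(s)>0$ forces $\Pi_\Omega(s)_i\ne0$ and
$|s_i|>\sqrt{2\lambda\tau}$. Both claims follow.
\end{proof}

The group test printed in \cite[Theorem 2.3]{YL} is
$\|z_G\|^2>2\tau(\lambda\|z_G\|_0+\mu)$, where $z$ retains the entries of
$\Pi_\Omega(s)$ with $\Gamma_i(s)>0$. It agrees with \eqref{H} whenever all
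positive $l_i,u_i$ exceed $\sqrt{2\tau(\lambda+\mu)}$. Indeed, the two tests
are identical if no retained entry is clipped, and both succeed otherwise.
For narrower boxes the printed test needs the correction \eqref{H}. For
example, take $n=1$, $l=u=\lambda=\mu=1$, $\tau=1/2$ and $s=5$. The printed
test returns $0$, with proximal objective $25/2$, whereas the point $1$ has
objective $9$. We work with the exact proximal map, on which the analysis in
\cite{YL} is based.

\subsection{Solution method}

\noindent\textbf{Algorithm 1 (PIHT-SGB).} Given $x^0\in\Omega$, compute for
$k=0,1,\dots$
\[
s^k:=x^k-\tau\nabla f(x^k),\qquad x^{k+1}:=\mathbf H(s^k).
\]
We write $S_k:=\supp(x^k)$ and $d^k:=x^{k+1}-x^k$, and we set
\[
N:=|\{k\ge0\mid S_{k+1}\ne S_k\}|,\qquad M:=|\{S_k\mid k\ge1\}|\le2^n .
\]
Thus $N$ counts support changes and $M$ counts distinct supports.

\begin{proposition}[{\cite[Lemma 3.6, Theorems 3.1 and 3.2]{YL}}]\label{old}
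The iterates satisfy
\begin{equation}\label{dec}
2\tau\bigl(\phi(x^k)-\phi(x^{k+1})\bigr)\ge\sigma\|d^k\|^2 .
\end{equation}
They converge to a local minimizer $x^*$ of \eqref{P}, and
$S_k=\supp(x^*)$ for large $k$. At most $B$ support changes occur after the
first step.
\end{proposition}

We also need the following characterization. Necessity is classical
\cite[Theorem 2.1.5]{Nes}, and sufficiency is due to Taylor, Hendrickx and
Glineur \cite{THG}.

\begin{proposition}\label{interp}
Let finitely many triples $(x^k,g^k,f^k)\in\R^n\times\R^n\times\R$ be given.
There is a convex differentiable $f$ satisfying \eqref{smooth}, with
$f(x^k)=f^k$ and $\nabla f(x^k)=g^k$, if and only if
\begin{equation}\label{int}
f^j-f^k-\langle g^k,x^j-x^k\rangle\ge\frac1{2L}\|g^j-g^k\|^2
\qquad\text{for all }j,k.
\end{equation}
\end{proposition}

\section{Convergence and Complexity Analysis}

We first compare Algorithm~1 with the projected gradient method on its
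current support. This gives two inequalities for every return to a previous
support. We then deduce the bounds on $N$ by induction on the number of
supports.

\subsection{Residuals of the restricted problems}

Define
\[
r^k:=\Pi_{\Omega_{S_k}}(s^k)-x^k,\qquad e^k:=d^k-r^{k+1},\qquad
\nu_k:=\langle s^k-x^k-r^k,r^k\rangle .
\]
The vector $r^k$ is the projected gradient step for minimizing $f$ over
$\Omega_{S_k}$. Projection onto a box acts coordinatewise, so
$(s^k_i-x^k_i)r^k_i\ge(r^k_i)^2$ for each $i$. In particular $\nu_k\ge0$.
By \eqref{H}, $x^{k+1}=\Pi_{\Omega_{S_{k+1}}}(s^k)$. Therefore
\begin{equation}\label{facts}
d^k_i=r^k_i\quad(i\in S_k\cap S_{k+1}),\qquad r^k_i=0\quad(i\notin S_k).
\end{equation}

Descent inequalities with two consecutive residuals are known for convex
problems; see Teboulle and Vaisbourd \cite{TV}. The following version remains
valid when the support changes.

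\begin{lemma}\label{descent}
For every $k\ge0$,
\[
2\tau\bigl(\phi(x^k)-\phi(x^{k+1})\bigr)\ge
\|r^k\|^2+\|r^{k+1}\|^2+\sigma\|e^k\|^2+2\nu_k .
\]
\end{lemma}

\begin{proof}
Put $w:=s^k-x^k$ and $y:=\tau(\nabla f(x^{k+1})-\nabla f(x^k))$. Compare
$x^{k+1}$ with $x^k+r^k$ in the proximal problem. Since
$p(x^k+r^k)\le p(x^k)$, we get
\[
2\tau\bigl(p(x^k)-p(x^{k+1})\bigr)\ge\|d^k-w\|^2-\|r^k-w\|^2
=\|d^k\|^2-2\langle w,d^k\rangle+\|r^k\|^2+2\nu_k .
\]
By \eqref{int},
\[
2\tau\bigl(f(x^k)-f(x^{k+1})\bigr)\ge
2\langle w-y,d^k\rangle+\frac{\|y\|^2}{1-\sigma}.
\]
Adding these inequalities gives
\begin{equation}\label{sum}
2\tau\bigl(\phi(x^k)-\phi(x^{k+1})\bigr)\ge
\|r^k\|^2+2\nu_k+\|d^k-y\|^2+\frac{\sigma}{1-\sigma}\|y\|^2 .
\end{equation}
Now $d^k-y=s^{k+1}-s^k$, and $r^{k+1}$ is the difference of the projections
of $s^{k+1}$ and $s^k$ onto $\Omega_{S_{k+1}}$. Projections are firmly
nonexpansive, so
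\[
\|d^k-y\|^2\ge\|r^{k+1}\|^2+\|e^k-y\|^2 .
\]
Finally, convexity of the squared norm gives
$\sigma\|e^k\|^2\le\|e^k-y\|^2+\frac{\sigma}{1-\sigma}\|y\|^2$. Substituting
both estimates into \eqref{sum} proves the lemma.
\end{proof}

For $k\ge2$, let $z_k:=1$ if $S_{k-1}\not\subseteq S_k$ and $z_k:=0$
otherwise, and put $z_1:=0$. If $i\in S_{k-1}\setminus S_k$, then
$e^{k-1}_i=-x^{k-1}_i$. Hence $\|e^{k-1}\|^2\ge\delta^2z_k$ by
Proposition~\ref{prox}. Set
\[
v_k:=\frac{2\|r^k\|^2}{\sigma\delta^2},\qquad
\Lambda:=\frac{8D^2}{\sigma\delta^2}\ge8,\qquad
K:=\Bigl\lceil3+\frac4\sigma\Bigr\rceil\le\frac8\sigma .
\]
Summing Lemma~\ref{descent} gives
\begin{equation}\label{total}
\sum_{k\ge1}(v_k+z_k)\le2B .
\end{equation}

The sequence $v_k$ need not be monotone. Part (ii) of the next lemma says
that it decreases on average between suitable returns, and that each removal
of a coordinate forces a further decrease.

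\begin{lemma}\label{return}
Let $1\le a<b$ and $S_a=S_b$.
\begin{enumerate}
\item[(i)] We have $v_a+\sum_{k=a+1}^b(v_k+z_k)\le\sqrt{\Lambda v_a}$.
\item[(ii)] Suppose that for each $i\in S_a$ the number of $k\in[a,b]$ with
$x^k_i=0$ is either zero or at least $K$. Then
\begin{equation}\label{avg}
\sum_{k=a+1}^b(v_k+z_k)\le(b-a)\,v_a .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\subseteq S_a$ and $y:=x^b+r^b_Z\in\Omega_{S_a}$. By \eqref{smooth} and
$\langle s^b-x^b,r^b_Z\rangle\ge\|r^b_Z\|^2$, we have
$2\tau f(y)\le2\tau f(x^b)-\|r^b_Z\|^2$. Convexity and the projection
inequality $\langle s^a-x^a-r^a,y-x^a-r^a\rangle\le0$ give
\[
\tau\bigl(f(x^a)-f(y)\bigr)\le\langle s^a-x^a,y-x^a\rangle
\le\langle r^a,y-x^a\rangle+\nu_a .
\]
Sum Lemma~\ref{descent} over $a\le k<b$ and use $p(x^a)=p(x^b)$. The term
$\nu_a$ cancels and the other $\nu_k$ are nonnegative, so
\begin{equation}\label{ret}
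\sum_{k=a}^{b-1}\bigl(\|r^k\|^2+\|r^{k+1}\|^2+\sigma\|e^k\|^2\bigr)
+\|r^b_Z\|^2\le2\langle r^a,y-x^a\rangle .
\end{equation}

(i) The right side of \eqref{ret} is at most $2D\|r^a\|$. Multiply by
$2/(\sigma\delta^2)$.

(ii) Take for $Z$ the set of $i\in S_a$ that vanish somewhere in $[a,b]$. We
estimate the right side of \eqref{ret} coordinatewise, writing
$\rho:=r^a_i$. If $i\in S_a\setminus Z$, then
$y_i-x^a_i=\sum_{k=a}^{b-1}r^k_i$ by \eqref{facts}. Thus
\[
2\rho(y_i-x^a_i)\le(b-a)\rho^2+\sum_{k=a}^{b-1}(r^k_i)^2 .
\]
If $i\in Z$, let $k_1+1$ and $k_2$ be the first and last indices in $[a,b]$
at which it vanishes. Then $a\le k_1<k_2<b$ and $k_2-k_1\ge K$. By
\eqref{facts},
\[
-x^a_i=\sum_{k=a}^{k_1-1}r^k_i+e^{k_1}_i,\qquad
y_i=e^{k_2}_i+2r^{k_2+1}_i+\sum_{k=k_2+2}^{b}r^k_i .
\]
Apply $2\rho t\le\rho^2+t^2$ to the terms of the two sums. Apply
$4\rho t\le4\rho^2+t^2$ to $t=r^{k_2+1}_i$, and
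$2\rho t\le\frac2\sigma\rho^2+\frac\sigma2t^2$ to $t=e^{k_1}_i$ and
$t=e^{k_2}_i$. The total coefficient of $\rho^2$ is
$(b-a)-(k_2-k_1)+3+4/\sigma\le b-a$. Therefore
\[
2\rho(y_i-x^a_i)\le(b-a)\rho^2+\sum_{k=a}^{b}(r^k_i)^2
+\frac\sigma2\sum_{k=a}^{b-1}(e^k_i)^2 .
\]
Sum over $i\in S_a$ and substitute into \eqref{ret}. This leaves
\[
\sum_{k=a+1}^b\|r^k\|^2+\frac\sigma2\sum_{k=a}^{b-1}\|e^k\|^2
\le(b-a)\|r^a\|^2,
\]
which implies \eqref{avg}.
\end{proof}

\subsection{Counting the support changes}

For a nonempty finite interval $I\subseteq\{1,2,\dots\}$, define
\[
U(I):=\sum_{k\in I}z_k,\qquad
\E(I):=\sum_{k\in I}\Bigl(v_k-\min_{j\in I}v_j+z_k\Bigr).
\]
Both quantities are nondecreasing in $I$ under inclusion. The trivial bound
$U\le\E$ corresponds to the argument behind \eqref{B}. We now lower the power
of $\E$ to less than one half, at the cost of a small power of $|I|$.

\begin{lemma}\label{count}
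Let $0<\kappa<1$, $\gamma:=(1-\kappa)/2$ and
$C_\kappa:=256/(\sigma\kappa)$. If at most $m$ distinct supports occur on
$I$, then
\[
U(I)\le C_\kappa^{\,m-1}\,\E(I)^\gamma\,|I|^\kappa .
\]
\end{lemma}

\begin{proof}
If $m=1$, only the first index of $I$ can have $z_k=1$, and in that case
$\E(I)\ge1$. Suppose now that the claim holds for $m-1$ and that exactly
$m\ge2$ supports occur on $I$. Neither $\E$ nor \eqref{avg} changes when a
constant is subtracted from all $v_k$. We may therefore assume
$\min_Iv_k=0$.

\textbf{Step 1: partition.} Cut $I$ from left to right into blocks, each as
long as possible subject to carrying at most $m-1$ supports. Any two
consecutive blocks together carry all $m$ supports. Merge the blocks, $2K$ at
a time, into consecutive intervals $Q_1,\dots,Q_w$, where $Q_w$ may contain
fewer blocks. The induction hypothesis, applied to each block, gives
\begin{equation}\label{ind}
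U(I)\le2KC_\kappa^{\,m-2}\sum_{j=1}^w\E(Q_j)^\gamma|Q_j|^\kappa .
\end{equation}
For $j<w$, each of the $m$ supports occurs at least $K$ times on $Q_j$. So a
coordinate that vanishes somewhere on $I$ vanishes at least $K$ times on
$Q_j$. Hence \eqref{avg} holds for all $a<b$ in $I$ such that $S_a=S_b$ and
$(a,b]$ contains some $Q_j$ with $j<w$.

\textbf{Step 2: the running minimum.} Let $\beta_j$ be the minimum of $v_k$
on $Q_1\cup\dots\cup Q_j$. We claim that for $2\le j<w$ it is attained in
$Q_{j-1}\cup Q_j$. Let $a$ be the last index of $Q_1\cup\dots\cup Q_j$
attaining it. If $a$ preceded $Q_{j-1}$, we could choose $b\in Q_j$ with
$S_b=S_a$. Then $v_k>v_a$ on $(a,b]$, contrary to \eqref{avg}.

Now let $3\le j\le w-2$. Choose $a\in Q_{j-2}\cup Q_{j-1}$ with
$v_a=\beta_{j-1}$, and $b\in Q_{j+1}$ with $S_b=S_a$. Since
$v_k\ge\beta_{j+1}$ on $(a,b]\supseteq Q_j$, inequality \eqref{avg} gives
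\begin{equation}\label{exc}
\E(Q_j)\le\sum_{k=a+1}^b(v_k-\beta_{j+1}+z_k)
\le W_j(\beta_{j-1}-\beta_{j+1}),
\end{equation}
where $W_j:=|Q_{j-2}|+|Q_{j-1}|+|Q_j|+|Q_{j+1}|$.

\textbf{Step 3: summation.} Put $t_j:=|Q_1|+\dots+|Q_j|$, so that
$t_j\beta_j\le\E(I)$. Fix $T=2^{-i}|I|$ with an integer $i\ge0$. The indices
with $T/2<t_j\le T$, if there are any, form an interval $[j_1,j_2]$. Summing
over $j_1+2\le j\le j_2-2$, we have
\[
\sum_jW_j\le4T,\qquad
\sum_j(\beta_{j-1}-\beta_{j+1})\le2\beta_{j_1}\le\frac{4\E(I)}T .
\]
Since $\gamma+\kappa=1-\gamma$, \eqref{exc} and H\"older's inequality give,
over the same range,
\[
\sum_j\E(Q_j)^\gamma|Q_j|^\kappa
\le\sum_jW_j^{1-\gamma}(\beta_{j-1}-\beta_{j+1})^\gamma
\le4\E(I)^\gamma T^\kappa .
\]
At most four other indices lie in $[j_1,j_2]$, and each contributes at most
$\E(I)^\gamma T^\kappa$. Summing over $i$ and using
$1-2^{-\kappa}\ge\kappa/2$, we obtain
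\[
\sum_{j=1}^w\E(Q_j)^\gamma|Q_j|^\kappa
\le\frac{16}{\kappa}\,\E(I)^\gamma|I|^\kappa .
\]
As $32K/\kappa\le C_\kappa$, the claim follows from \eqref{ind}.
\end{proof}

The diameter of the box enters through the following decay estimate.

\begin{lemma}\label{decay}
For every $k^*\ge1$, the interval $[1,k^*]$ can be split into at most $M$
intervals $(b',b'']$, each of which satisfies
\[
\sum_{b'+t<k\le b''}(v_k+z_k)\le\frac\Lambda t\qquad(t=1,2,\dots).
\]
\end{lemma}

\begin{proof}
Cut $[1,k^*]$ after the last occurrence of each support in it. For one of the
resulting intervals, put $F_a:=\sum_{a<k\le b''}(v_k+z_k)$. If $b'<a<b''$,
the support $S_a$ occurs again at some $b\ge b''$. So
Lemma~\ref{return}(i) gives $(v_a+F_a)^2\le\Lambda v_a$. Since
$F_{a-1}\ge F_a+v_a$, whenever $F_a>0$ we have
\[
\frac1{F_a}-\frac1{F_{a-1}}\ge\frac{v_a}{F_a(F_a+v_a)}\ge\frac1\Lambda .
\]
Summation gives $F_{b'+t}\le\Lambda/t$ if $F_{b'+t}>0$. Otherwise there is
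nothing to prove.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $f$ be convex and strongly smooth with constant $L$, let $0<\tau<1/L$,
and let $x^0\in\Omega$. The number $N$ of support changes that Algorithm~1
makes on its way to a local minimizer of \eqref{P} satisfies both of the
following bounds, where $M\le2^n$ is the number of distinct supports.
\begin{enumerate}
\item[(i)] $\displaystyle
N\le\Bigl(\frac{5120}{\sigma}\Bigr)^{M}\Bigl(\frac D\delta\Bigr)^{2/3}$.
\item[(ii)] $\displaystyle
N\le3\Bigl(\frac{1024}{\sigma}\log_2\frac{16D^2}{\sigma\delta^2}\Bigr)^{M-1}
\bigl(1+\sqrt B\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U:=\sum_{k\ge1}z_k$. After the first step, the $U$ steps that remove a
coordinate divide the run into $U+1$ stretches. Within a stretch the support
can only grow, so it changes at most $M-1$ times. Thus
\begin{equation}\label{NU}
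N\le1+U+(U+1)(M-1)=M(U+1).
\end{equation}
Choose $k^*$ beyond the last change, and let $I=(b',b'']$ be one of the
intervals from Lemma~\ref{decay}.

(i) Put $t_0:=\lceil\Lambda^{1/3}\rceil\le2\Lambda^{1/3}$. The first $t_0$
indices of $I$ contribute at most $t_0$ to $U(I)$. For $t=2^it_0$ with
$i\ge0$, the piece $I\cap(b'+t,b'+2t]$, if nonempty, has length at most $t$
and satisfies $\E\le\Lambda/t$. Apply Lemma~\ref{count} with $\kappa=1/5$ and
$\gamma=2/5$:
\[
U(I)\le t_0+C_{1/5}^{\,M-1}\Lambda^{2/5}\sum_{i\ge0}(2^it_0)^{-1/5}
\le10\,C_{1/5}^{\,M-1}\Lambda^{1/3}.
\]
There are at most $M$ intervals, so \eqref{NU} gives
\[
N\le21M^2(1280/\sigma)^{M-1}\sigma^{-1/3}(D/\delta)^{2/3}.
\]
Now use $M^2\le4^{M-1}$.

(ii) The sum in Lemma~\ref{decay} is less than $1$ when $t>\Lambda$. Hence
all indices of $I$ with $z_k=1$ lie in an initial interval $I'$ of length at
most $2\Lambda$. Take $\kappa:=1/\log_2(2\Lambda)$, so that
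$|I'|^\kappa\le2$. If $U(I)>0$, then $1\le\E(I')\le2B$ by \eqref{total}, and
Lemma~\ref{count} gives
\[
U(I)\le2\,C_\kappa^{\,M-1}\sqrt{2B}.
\]
By \eqref{NU}, $N\le3M^2C_\kappa^{\,M-1}(1+\sqrt B)$, and (ii) follows.
\end{proof}

The constants in Theorem~\ref{main} grow quickly with $M$. The next bound
does not involve $M$. Its proof uses the standard weights $2/(k+2)$ from the
analysis of the conditional gradient method \cite{Jag}.

\begin{theorem}\label{poly}
Under the assumptions of Theorem~\ref{main}, put
$\theta:=\sqrt{2\tau(n\lambda+q\mu)}$. Then
\[
N\le\frac{2\theta(3D+\theta)}{\sigma\delta^2}.
\]
In particular, $N\le13nR/\sigma$ if $\Omega=[0,R\sqrt{2\lambda\tau}]^n$,
$R\ge1$ and $\mu\le\lambda$.
\end{theorem}

\begin{proof}
Let $\bar x$ minimize $f$ on $\Omega$, and put
$h_k:=2\tau(\phi(x^k)-f(\bar x))\ge0$. By \eqref{smooth} and
Proposition~\ref{prox}, every $y\in\Omega$ satisfies
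\[
\phi(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),y-x^k\rangle
+\frac1{2\tau}\|y-x^k\|^2+p(y).
\]
Take $y=x^k+t(\bar x-x^k)$ with $t\in[0,1]$. Convexity and
$0\le2\tau p\le\theta^2$ on $\Omega$ give
$h_{k+1}\le(1-t)h_k+t^2D^2+\theta^2$. For $t=2/(k+2)$ this implies
\[
(k+1)(k+2)h_{k+1}\le k(k+1)h_k+4D^2+(k+1)(k+2)\theta^2 .
\]
Hence $h_j\le4D^2/(j+1)+(j+2)\theta^2/3$ for $j\ge1$. With
$j:=\lceil D/\theta\rceil$ we get $h_j\le5D\theta+\theta^2$.

By \eqref{dec} and Proposition~\ref{prox}, each support change at a step
$k\ge j$ lowers $h_k$ by at least $\sigma\delta^2$. Thus
$N\le j+h_j/(\sigma\delta^2)$. Since $\theta\ge\delta$, we have
$j\le(D\theta+\theta^2)/\delta^2$, and the bound follows. For the cube, use
$\delta=\sqrt{2\lambda\tau}$, $D=\sqrt nR\delta$ and
$\theta\le\sqrt{2n}\,\delta$.
\end{proof}

\section{Worst-Case Instances}

This section shows that the bounds of Section~3 have the correct orders. We
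take $\Omega=[0,R\delta]^n$ with $\delta=\sqrt{2\lambda\tau}$, a single
group, and any $\mu\in[0,\lambda]$. The constants $c,C>0$ depend only on
$\tau L$.

The substitution $f(x)=(\delta^2/\tau)\tilde f(x/\delta)$ lets us assume
$\tau=\delta=1$ and $0<L<1$. Suppose that $s\in[0,R]^n$ has an entry of size
at least $2$. Then the group test in \eqref{H} succeeds, so
\begin{equation}\label{rule}
\mathbf H(s)_i=s_i\ \text{ if }s_i>1,\qquad
\mathbf H(s)_i=0\ \text{ if }s_i\le1 .
\end{equation}
We prescribe triples $(x^k,g^k,f^k)$ for $0\le k\le N_0$ such that
$x^{k+1}=\mathbf H(x^k-g^k)$ and the support changes at every step. Once
\eqref{int} is verified, Proposition~\ref{interp} supplies the loss.
Coordinates that are not mentioned have $x^k_i=g^k_i=0$.

\subsection{Fixed dimension}

\begin{theorem}\label{low1}
For all $n\ge2$ and $R\ge C$, there are a convex $f$, strongly smooth with
constant $L$, and a point $x^0\in\Omega$ for which $N\ge cR^{2/3}$. For
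$n=2$ these instances also satisfy $N\ge c\sqrt B$.
\end{theorem}

\begin{proof}
Let $N_0:=\lfloor(\sqrt LR/14)^{2/3}\rfloor$, which is at least $2/L$ for
large $R$. Put $a:=\sqrt{32/(LN_0)}\le4$ and
\[
x^0:=(2,0),\qquad g^k:=\bigl(-a(2N_0-k),\ 2(-1)^{k+1}\bigr),\qquad
x^{k+1}:=x^k-g^k .
\]
The first coordinate increases by at least $aN_0$ in each step and stays
below $2+2aN_0^2\le R$. The second alternates between $0$ and $2$. By
\eqref{rule}, these data describe $N_0$ steps of Algorithm~1, each of which
changes the support.

Let $f^0:=0$ and
$f^{k+1}:=f^k+\frac12(g^k_1+g^{k+1}_1)(x^{k+1}_1-x^k_1)$. For $j\ne k$,
\begin{align*}
f^j-f^k-g^k_1(x^j_1-x^k_1)
&=\sum_{i=\min\{j,k\}}^{\max\{j,k\}-1}a\,\bigl|i+\tfrac12-k\bigr|\,
(x^{i+1}_1-x^i_1)\\
&\ge\tfrac12a^2N_0(j-k)^2=\frac{16}L(j-k)^2 .
\end{align*}
Moreover, $g^k_2(x^j_2-x^k_2)\le0$ and
$\|g^j-g^k\|^2\le a^2(j-k)^2+16\le32(j-k)^2$. Hence \eqref{int} holds, and
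$N\ge N_0$.

For $n=2$, convexity gives
$\phi(x^0)-\phi(x^*)\le\|g^0\|D+p(x^0)=O(N_0^{1/2}R)=O(N_0^2)$. This proves
the last claim.
\end{proof}

\subsection{High dimension}

In the next construction, most inactive coordinates wait at the threshold
with a nonzero partial derivative. Their later displacement supplies the
slack required by \eqref{int}. We reuse coordinates on logarithmically many
time scales.

\begin{theorem}\label{low2}
For all $R\ge C$ and $n\ge C\log^2R$, there are a convex $f$, strongly smooth
with constant $L$, and a point $x^0\in\Omega$ for which $N\ge cnR$.
\end{theorem}

\begin{proof}
Set
\[
T:=4\lceil64/L\rceil,\quad J:=\Bigl\lfloor\log_2\frac R{33T}\Bigr\rfloor,
\quad m:=2^{29}JT^4,\quad\epsilon:=\frac{32T}m,\quad
N_0:=2^J\lfloor n/4\rfloor .
\]
For large $C$ we have $J\ge1$, $4Jm\le n/2$ and $N_0\ge cnR$. For an integer
$a$, define
\[
\omega(a):=\min\{1,\max\{1-a/T,0\}\},\qquad
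X(a):=\sum_{0\le j<a}\omega(j).
\]
Thus $X(a)=0$ for $a\le0$ and $X(a)=(T+1)/2$ for $a\ge T$.

\textbf{Step 1: the trajectory.} The \emph{level} of an integer $t$ is the
largest $\ell\in\{0,\dots,J\}$ such that $2^\ell$ divides $t$. Put
$h=h(t):=2^\ell m$. We assign to $t$ a coordinate $i(t)$, which will enter
the support at step $t$. If $t=2^\ell(2j+1)$ with $\ell<J$, then $i(t)$ is
the coordinate labelled $(\ell,\,j\bmod4m)$. It is reused with period $8h$.
Each $t\in(-T,N_0]$ of level $J$ receives a coordinate of its own. In all, at
most $4Jm+T+n/4\le n$ coordinates are used.

We set $g^k:=-b^k-\xi^k$. For $i=i(t)$ of level less than $J$, the entries
depend on the \emph{age} $a:=k-t$ as follows:
\[
\begin{array}{l|ccc}
 & x^k_i & b^k_i & \xi^k_i\\ \hline
0\le a<h & X(a)+\epsilon a & \omega(a) & \epsilon\\
h\le a<3h & 1+(3h-a)\epsilon_h & 0 & -\epsilon_h\\
3h\le a<8h & 0 & \min\{1,(a-3h)/T\} & 0
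\end{array}
\]
Here $\epsilon_h:=(X(T)+\epsilon h-1)/(2h)\in(0,\epsilon]$. At level $J$ we
use the first row for $0\le a<h$. We take $(x^k_i,b^k_i,\xi^k_i)=(0,1,0)$ for
$a<0$, and $(X(T)+\epsilon h,0,0)$ for $a\ge h$.

All entries of $x^k$ and $x^k-g^k$ lie in $[0,T+32T2^J]\subseteq[0,R]$. The
entry $i(k-2)$ of $x^k-g^k$ is at least $X(3)\ge2$. By \eqref{rule} and the
table, $x^{k+1}=\mathbf H(x^k-g^k)$ for $0\le k<N_0$. Coordinate $i(k)$
enters at step $k$, so every step changes the support.

\textbf{Step 2: size estimates.} At most $4Jm+m\le5Jm$ entries of $\xi^k$ are
nonzero. With $\eta:=1/(256T)$, this gives
\begin{equation}\label{xi}
\|\xi^k\|^2\le5Jm\epsilon^2\le\eta^2,\qquad\epsilon\le\eta .
\end{equation}
Since $m$ is even, the map $t\mapsto t+3h(t)$ preserves levels and is
injective. So at most one coordinate is removed in each step, and
$\|x^{k+1}-x^k\|\le\sqrt T+\eta+1\le T$. For the same reason, $b^{k+1}-b^k$
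has at most $2T$ nonzero entries, each of modulus $1/T$.

Fix $j\ne k$ in $[0,N_0]$, and write $w:=j-k$ and
$\Delta:=|w|\min\{|w|,T\}$. Then
\begin{equation}\label{bb}
\|b^j-b^k\|^2\le\|b^j-b^k\|_1\|b^j-b^k\|_\infty\le\frac{2\Delta}T,\qquad
|\langle\xi^k,x^j-x^k\rangle|\le\eta T|w| .
\end{equation}

\textbf{Step 3: a convex sequence.} For every integer $w$, define the finite
sum
\[
A(w):=\sum_{a\in\mathbb Z}\omega(a)\bigl(X(a+w)-X(a)\bigr).
\]
We have $A(0)=0$ and
$A(w+1)-A(w)=\sum_{a\ge0}\omega(a-w)\omega(a)\le T$. Moreover,
\[
A(w+1)-2A(w)+A(w-1)=\frac1T\sum_{a\ge0,\ w\le a<w+T}\omega(a)\ge0 .
\]
If $|w|\le T/4$, the sum includes all $a\in[T/4,3T/4)$, so the second
difference is at least $1/4$. Put $E:=(A(1)-A(-1))/2$. The convex sequence
$A(w)-Ew$ vanishes at $0$ and takes equal values at $\pm1$. It is therefore
at least $w^2/8$ for $|w|\le T/4$, and at least $T|w|/32$ otherwise. In both
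cases,
\begin{equation}\label{A}
A(w)-Ew\ge\Delta/32 .
\end{equation}

\textbf{Step 4: the main term.} We claim that
\begin{equation}\label{claim}
\langle b^k,x^j-x^k\rangle\ge A(w)-\epsilon T|w| .
\end{equation}
Call the $T$ coordinates $i(t)$ with $k-T<t\le k$ \emph{young}. Every other
coordinate with $b^k_i>0$ has $x^k_i=0$, so its contribution is nonnegative.

\textbf{Case 1:} $w<0$. A young coordinate of age $a$ satisfies
$x^j_i\ge X(a+w)+\epsilon(a+w)$. Indeed, equality holds if $a+w\ge0$, and the
right side is negative otherwise. Only the ages $0\le a<T$ contribute to
$A(w)$, so \eqref{claim} follows.

\textbf{Case 2:} $0<w\le m/2$. Only the ages $-w<a<T$ contribute to $A(w)$.
The corresponding coordinates $i=i(k-a)$ are distinct. They satisfy
$b^k_i=\omega(a)$ and $0<a+w<m\le h$. Hence
$x^j_i-x^k_i\ge X(a+w)-X(a)$, and \eqref{claim} follows.

\textbf{Case 3:} $w>m/2$. The young coordinates have $x^k_i\le T$, so
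together they contribute at least $-T^2\ge-Tw$. Since $A(w)\le Tw$, it
suffices to find other coordinates that contribute $2Tw$. Choose $\ell\ge0$
with $2^{\ell-1}m<w\le2^\ell m$.

If $\ell\le J$, the interval $(k,k+w/2]$ contains at least $m/8$ integers of
level $\ell$. Their coordinates are distinct and are not young. They have
$b^k_i=1$, $x^k_i=0$ and $x^j_i\ge\epsilon w/2$, so they contribute at least
$m\epsilon w/16=2Tw$.

If $\ell>J$, the same interval contains at least $w/2^{J+2}$ integers of
level $J$. Their coordinates have $b^k_i=1$, $x^k_i=0$ and
$x^j_i\ge2^{J-1}m\epsilon$. They contribute at least
$m\epsilon w/8\ge2Tw$. This proves \eqref{claim}.

\textbf{Step 5: interpolation.} Put $f^k:=-Ek$. By \eqref{xi}--\eqref{claim},
\[
f^j-f^k-\langle g^k,x^j-x^k\rangle\ge\frac\Delta{32}-2\eta T|w|
\ge\frac{3\Delta}{128}.
\]
On the other hand, $LT\ge256$ and $\Delta\ge1$ give
\[
\frac1{2L}\|g^j-g^k\|^2\le\frac1L\Bigl(\frac{2\Delta}T+4\eta^2\Bigr)
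\le\frac{2\Delta}{128}.
\]
Thus \eqref{int} holds, and $N\ge N_0\ge cnR$.
\end{proof}

The construction does not depend on how ties are broken. All retained entries
exceed $1$, so a small increase of $\lambda$ removes the ties and leaves the
first $N_0$ steps unchanged.

\section{Conclusion}

Under the assumptions of Ye and Li, we lowered the exponent of $D/\delta$ in
the number of support changes from $2$ to $2/3$, and showed that $2/3$ is
optimal in every fixed dimension $n\ge2$. On cubes of side $R\delta$ with
$n\ge C\log^2R$ and $\mu\le\lambda$, the optimal order is $nR$. All results
include $\mu=0$, so they also sharpen Lu's estimate.

Two questions remain open. We have not determined the worst case when $n$
grows more slowly than $\log^2R$. Nor have we found the best constant $C(n)$
in $N\le C(n)(D/\delta)^{2/3}$. Theorem~\ref{main} gives a doubly exponential
constant, while Theorem~\ref{low2} with $R=2^{c\sqrt n}$ shows that $C(n)$
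grows at least exponentially in $\sqrt n$.

\end{document}
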